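\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\opt}{\mathcal{V}^*}
\newcommand{\one}{\mathbf{1}}

\title{Lipschitz Regularized Networks Predict Every Stationary Ergodic Process: A Sharp Condition for Empirical Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to forecast a time series is to fit one Lipschitz regularized network to the past and use it in the next round. Uziel (2019) showed that the training loss of this procedure converges to the optimal value for exponentially mixing processes with a known bounded memory, and asked what happens for general stationary ergodic processes.

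We prove that the online loss converges almost surely to the optimal value, with no mixing assumption and no aggregation of experts. With bounded memory this holds for every convex Lipschitz loss. The memory assumption can also be dropped if the predictions are scalar or the loss is curved, and for all other convex Lipschitz losses after adding a vanishing output penalty. Among regularly growing schedules, we find the exact condition on the Lipschitz constant, the window length and the optimization error under which the guarantee holds.
\end{abstract}

\section{Introduction}

Neural networks are often used for online prediction by retraining. In each round the learner fits a regularized network to the data seen so far and evaluates it on the latest observations. This paper asks whether that procedure is asymptotically optimal when the data are only known to be stationary and ergodic.

Algoet \cite{algoet} identified the smallest achievable average loss $\opt$ for such data, and strategies that attain it for all processes have long been known. Some use estimates built from recurrence times \cite{algoet,myg}. Most aggregate a countable array of experts, one for each window length and resolution \cite{glm,glu,bbgo,bp}. Least squares estimates have also served as experts \cite{jkw}. The closest result of this kind is due to Gaillard and Baudin \cite{gb}. For scalar predictions and convex Lipschitz losses, they compete with all Lipschitz functions by running exponential weights inside regression trees and then aggregating over window lengths.

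Much less is known about a single empirical loss minimizer. The theory of deep networks for time series relies on mixing or related dependence conditions \cite{kfk,kw,brown}. Support vector machines are consistent for ergodic data, but with a regularization sequence that depends on the process \cite{shs}. There is a real obstacle here. No regression estimator has a consistent population risk for all ergodic processes \cite{nobel}; see also \cite{gmy}. General regret bounds do not help either, since following the leader can have linear regret \cite{cbl}. Block, Rakhlin and Shetty \cite{brs} do bound the cumulative error of empirical minimizers, but for well-specified least squares with smoothed covariates.

Our starting point is the main theorem of Uziel \cite{uziel}, on empirical minimizers whose Lipschitz constants grow like a power of $\log t$. It assumes an exponentially $\beta$-mixing process with a known memory bound $d$. It concludes that the average loss of the last network \emph{on its own training sample} tends to $\opt$. The stationary ergodic case is posed there as an open problem. We strengthen the theorem in four ways.
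\begin{enumerate}
\item We prove convergence of the \emph{online} loss, in which each prediction is made before its outcome is seen, as well as of the training loss.
\item We remove the mixing assumption for all the losses considered in \cite{uziel}.
\item We remove the memory assumption by letting the window grow. This needs no other change for scalar predictions (including the absolute and quantile losses) or for curved losses (including the squared and log-portfolio losses). For the remaining losses we add a vanishing output penalty.
\item We determine the admissible growth. Let the observations lie in $[0,1]^n$, and let round $t$ use Lipschitz constant $L_t$, window length $d_t$ and error $\gamma_t$ in the cumulative training loss. Among regularly growing schedules, the guarantee holds if and only if
\[
L_t\left(\frac{1+\gamma_t}{t}\right)^{1/(nd_t)}\longrightarrow 0 .
\]
For a fixed window and exact minimization this reads $L_t=o(t^{1/(nd)})$, and when it fails no choice of minimizers is consistent for all losses and processes.
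\end{enumerate}
To our knowledge, this is the first proof that a single Lipschitz regularized empirical minimizer, with a schedule fixed in advance, attains $\opt$ online for every stationary ergodic process.

The proof does not control the population risk of the trained network. Its main device is a sequence of comparison functions built backward in time from the minimizers. This adapts the be-the-leader argument \cite{kv}, and for scalar predictions we combine it with the exchange of maxima and minima used in lattice programming \cite{topkis}. Envelopes of Lipschitz functions are also used, for noiseless data and a different algorithm, in \cite{dmm}. One counting step is in the style of eluder dimension arguments \cite{rvr}.

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:tools} describes the networks and the probabilistic tool that replaces mixing. Section~\ref{sec:main} proves the main theorem and its converse.

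\section{Nonparametric Online Learning}\label{sec:setting}

Let $\cX=[0,1]^n$, and let $\cY$ be a compact convex subset of $\R^m$, equipped with any norm. In round $t$ the learner chooses $y_t\in\cY$ as a measurable function of $X_1,\dots,X_{t-1}$, observes $X_t\in\cX$, and pays $u(y_t,X_t)$. The loss $u$ is continuous, and it is convex and uniformly Lipschitz in its first argument. After rescaling, we assume that $\cY$ has diameter at most $1$, that $0\le u\le1$, and that $u(\cdot,x)$ is $1$-Lipschitz. When $m=1$ we take $\cY=[0,1]$. Rescaling affects none of the conditions below.

\begin{defn}
The loss is \emph{curved} if
\[
u\Big(\frac{y+y'}2,x\Big)<\frac{u(y,x)+u(y',x)}2\qquad\text{whenever } u(y,x)\ne u(y',x).
\]
\end{defn}
Strictly convex losses and exp-concave losses are curved.

The process $(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $Z_t=(X_{t-1},X_{t-2},\dots)$ denotes its past. Using a regular conditional distribution of $X_0$ given $Z_0$, define
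\begin{gather*}
\bar u_t(y)=\E[u(y,X_t)\mid Z_t],\qquad \opt=\E\min_{y\in\cY}\bar u_0(y),\\
e_t(y)=\bar u_t(y)-\min_{y'\in\cY}\bar u_t(y'),\qquad \xi_t(y)=u(y,X_t)-\bar u_t(y).
\end{gather*}
The \emph{excess loss} $e_t$ is convex and $1$-Lipschitz, with values in $[0,1]$. The \emph{noise} $\xi_t$ is $2$-Lipschitz, with values in $[-1,1]$. We use Algoet's lower bound in the following form.

\begin{thm}[\cite{algoet}]\label{thm:algoet}
For every strategy, almost surely,
\[
\frac1T\sum_{t=1}^Tu(y_t,X_t)-\frac1T\sum_{t=1}^Te_t(y_t)\longrightarrow\opt .
\]
\end{thm}
Indeed, $u(y_t,X_t)-e_t(y_t)=\xi_t(y_t)+\min_y\bar u_t(y)$. The first term is a bounded martingale difference, and the ergodic theorem applies to the second.

\begin{defn}
A strategy is \emph{consistent} for a process if $\frac1T\sum_{t\le T}u(y_t,X_t)\to\opt$ almost surely. It is \emph{universal} if it is consistent for every stationary ergodic process.
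\end{defn}
Consistency is thus equivalent to $\sum_{t\le T}e_t(y_t)=o(T)$ almost surely.

As in \cite{uziel}, the process has \emph{memory at most $d$} if $\opt=\inf_g\E\,u(g(Z_0),X_0)$, where $g$ ranges over the Borel $\cY$-valued functions of the last $d$ observations. We allow $d=\infty$, which is no restriction: choosing the best point of a fine finite net of $\cY$ gives a Borel function of $Z_0$ with arbitrarily small excess loss.

\section{Components of the Strategy}\label{sec:tools}

\subsection{Lipschitz regularization in neural networks}

For two pasts $z,z'$ put $\norm{z-z'}_d=\max_{j\le d}\norm{z_j-z'_j}_\infty$. Let $\cL(L,d)$ be the class of $\cY$-valued functions satisfying $\norm{f(z)-f(z')}\le L\norm{z-z'}_d$. We also regard them as functions on $[0,1]^{nd}$. The class is convex, and for $m=1$ it is closed under pointwise maxima and minima.

\begin{defn}
A \emph{regular schedule} consists of deterministic nondecreasing sequences $L_t>0$, $d_t\in\{1,2,\dots\}$ and $\gamma_t\ge0$ such that $L_t\to\infty$ and, for some $C\ge1$ and all $t$,
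\[
L_{2t}\le CL_t,\qquad d_{2t}\le d_t+C .
\]
We write $\cL_t=\cL(L_t,d_t)$, $d_\infty=\lim_t d_t$ and
\[
r_t=L_t\left(\frac{1+\gamma_t}{t}\right)^{1/(nd_t)} .
\]
A \emph{training sequence} is any choice of $f_t\in\cL_t$, based on $X_1,\dots,X_{t-1}$, such that
\begin{equation}\label{eq:erm}
\sum_{s=d_t+1}^{t-1}u(f_t(Z_s),X_s)\le\inf_{f\in\cL_t}\sum_{s=d_t+1}^{t-1}u(f(Z_s),X_s)+\gamma_t
\end{equation}
and the prediction $y_t=f_t(Z_t)$ is measurable.
\end{defn}
Since $d_t=O(\log t)$, only finitely many rounds have $t\le d_t$. In those rounds the prediction is arbitrary. The following standard facts show that \eqref{eq:erm} can be met by a finite network whenever $\gamma_t>0$ or $m=1$.

\begin{lemma}\label{lem:net}
The ReLU networks belonging to $\cL(L,d)$ are uniformly dense in $\cL(L,d)$. If $m=1$, any $f\in\cL(L,d)$ agrees on any $k$ given points with such a network having $O(knd)$ units.
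\end{lemma}
\begin{proof}
Extend $f$ to $\R^{nd}$ by clipping the coordinates, mollify it, and contract it slightly toward a point of $\cY$. The result is smooth, $\cY$-valued, close to $f$, and has Lipschitz constant below $L$. Its piecewise linear interpolants on the standard triangulations of finer and finer grids are $\cY$-valued and converge to it uniformly, together with their derivatives. They are therefore eventually $L$-Lipschitz. Continuous piecewise linear functions are ReLU networks \cite{abmm}.

For $m=1$ and points $z^1,\dots,z^k$, use McShane's extension \cite{mcshane},
\[
z\mapsto\min\Big\{1,\ \min_{i\le k}\big(f(z^i)+L\norm{z-z^i}_d\big)\Big\}.
\]
It is computed from affine functions by $O(knd)$ pairwise maxima and minima.
\end{proof}

We compare the networks with one fixed Lipschitz function. Similar approximations appear in \cite{gb,uziel}.

\begin{lemma}\label{lem:g}
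Suppose the process has memory at most $d_\infty$. For every $\delta>0$ there are $G<\infty$, a finite $d\le d_\infty$ and $g\in\cL(G,d)$ such that, almost surely,
\begin{equation}\label{eq:g}
\limsup_{T\to\infty}\frac1T\sum_{s=1}^Te_s(g(Z_s))\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
Take a Borel function $g_0$ of the last $d_\infty$ observations with $\E e_0(g_0(Z_0))\le\delta/2$. On the compact metrizable space $\cX^{d_\infty}$, continuous functions are dense in $L^1$ of any Borel probability measure. By the Stone--Weierstrass theorem, so are polynomials in finitely many coordinates. Approximate the components of $g_0$ by such polynomials and project onto $\cY$ in the Euclidean norm. This gives a Lipschitz $g$ with $\E\norm{g(Z_0)-g_0(Z_0)}\le\delta/2$. Hence $\E e_0(g(Z_0))\le\delta$, and the ergodic theorem gives \eqref{eq:g}.
\end{proof}

\subsection{Cell martingale method}\label{sec:cells}

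The following conventions hold until the end of the proof of Corollary~\ref{cor:ridge}. The schedule is regular with $r_t\to0$, and the process has memory at most $d_\infty$. Fix $\delta,\eta\in(0,1)$, take $g$ and $G$ from Lemma~\ref{lem:g}, and put
\[
\theta=2\delta+12\eta .
\]
We study the rounds in $(T,2T]$, where $T$ runs through the powers of two and is so large that $g\in\cL_T$, $L_T\ge\max(2G,1)$ and $d_{2T}<T$. We write $\gamma=\gamma_{2T}$. Statements involving $o(T)$ hold almost surely, with all other parameters fixed. Losses are measured relative to $g$:
\[
\ell_s(f)=u(f(Z_s),X_s)-u(g(Z_s),X_s),\qquad S_t(f)=\sum_{s=d_t+1}^{t-1}\ell_s(f).
\]
Thus $S_t$ is convex, $S_t(g)=0$, and $S_t(f_t)\le S_t(f)+\gamma$ for $f\in\cL_t$ and $t\in(T,2T]$.

Partition $[0,1]^{nd_{2T}}$ into $N$ cubes of side $1/\lceil L_{2T}/\eta\rceil$, called \emph{cells}. Let $z_c$ be the center of the cell $c$. A past belongs to the cell that contains its last $d_{2T}$ observations. Every function in $\cL_{2T}$ varies by at most $\eta$ on each cell. The condition $r_t\to0$ enters through the bound
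\begin{equation}\label{eq:N}
(1+\gamma)N\le2T\left(\frac{2r_{2T}}{\eta}\right)^{nd_{2T}}=O(Tr_{2T})=o(T).
\end{equation}
With $J$ ranging over the integer intervals in $[1,2T]$, define
\[
M_c=\max_J\ \sup_{y\in\cY}\Big|\sum_{s\in J:\,Z_s\in c}\xi_s(y)\Big|,\qquad M=\sum_cM_c .
\]

\begin{lemma}\label{lem:noise}
$M=o(T)$.
\end{lemma}
\begin{proof}
Fix $\tau>0$ and a finite $\tau$-net $\cY_0$ of $\cY$. For each cell choose a sign $\sigma_c$, a point $y_c\in\cY_0$ and an integer $k_c\ge0$, with $\sum_ck_c\le2T$. Since $N=o(T)$, the number of choices is
\[
(2|\cY_0|)^N\binom{2T+N}{N}=e^{o(T)} .
\]
For a fixed choice, add up $\sigma_c\xi_s(y_c)$ over all cells $c$ and all $s\in[1,2T]$ that are among the first $k_c$ visits of $Z_1,Z_2,\dots$ to $c$. The past $Z_s$ determines which term, if any, round $s$ contributes. The sum is therefore a martingale with $2T$ increments bounded by $1$. By Azuma's inequality it exceeds $\tau T$ with probability at most $e^{-\tau^2T/4}$.

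By the union bound and the Borel--Cantelli lemma, eventually all these sums are at most $\tau T$. Passing from $\cY_0$ to $\cY$ costs at most $4\tau T$. An interval is the difference of two initial segments, so eventually $M\le10\tau T$. Let $\tau\to0$ along a sequence.
\end{proof}

The next lemma converts observed losses into excess losses. It holds pathwise, so the functions in it may depend on the future.

\begin{lemma}\label{lem:transfer}
Fix $K\ge0$. Let $J\subset[1,2T]$ be an interval, and let $(w_s)_{s\in J}$ be nonincreasing with values in $[0,1]$. Let $\phi_s\in\cL_{2T}$ be such that, for every cell $c$, the sequence $(\phi_s(z_c))_{s\in J}$ has total variation at most $K$. Then, uniformly over all these choices,
\[
\sum_{s\in J}w_se_s(\phi_s(Z_s))\le\sum_{s\in J}w_s\ell_s(\phi_s)+\theta T+o(T).
\]
In particular, uniformly over $f\in\cL_{2T}$ and $t\in(T,2T]$,
\begin{equation}\label{eq:lower}
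S_t(f)\ge-\theta T-o(T).
\end{equation}
\end{lemma}
\begin{proof}
For every $f$,
\begin{equation}\label{eq:decomp}
e_s(f(Z_s))=\ell_s(f)+e_s(g(Z_s))-\xi_s(f(Z_s))+\xi_s(g(Z_s)).
\end{equation}
For each cell $c$, split $J$ greedily into at most $1+K/\eta$ intervals, on each of which $\phi_s(z_c)$ stays within $\eta$ of its first value $y$. If $s$ lies in such an interval and $Z_s\in c$, then $|\xi_s(\phi_s(Z_s))-\xi_s(y)|\le4\eta$. By Abel summation, the sum of $w_s\xi_s(y)$ over these $s$ is at most $M_c$ in absolute value. Hence
\[
\Big|\sum_{s\in J}w_s\xi_s(\phi_s(Z_s))\Big|\le8\eta T+(1+K/\eta)M .
\]
Replacing $g(Z_s)$ by $g(z_c)$ gives in the same way $|\sum_{s\in J}w_s\xi_s(g(Z_s))|\le4\eta T+M$. By \eqref{eq:g}, $\sum_{s\le2T}e_s(g(Z_s))\le2\delta T+o(T)$. Now use \eqref{eq:decomp} and Lemma~\ref{lem:noise}. For \eqref{eq:lower}, take $\phi_s=f$ and $w_s=1$, and recall that $e_s\ge0$.
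\end{proof}

\section{Universal Strategy}\label{sec:main}

Lemma~\ref{lem:transfer} shows that a trained network is good on most of its training inputs. It says nothing about the input $Z_t$ on which the network is used. Two deterministic lemmas close this gap.

The interval $(T,2T]$ splits into at most $C+1$ intervals on which $d_t$ is constant. Let $I=\{a,\dots,b\}$ be one of them, with $d_t=d$, and put
\[
w_t=\frac{L_a-G}{L_t-G}\qquad(t\in I).
\]
These weights are deterministic and nonincreasing. They lie in $[\frac1{2C},1]$ because $G\le L_T/2$.

\begin{lemma}[Backward comparison]\label{lem:back}
Set $V_b=g$. For $t=b,b-1,\dots,a$, choose any $U_t\in\cL_t$, and if $t>a$ set
\[
V_{t-1}=g+\frac{w_t}{w_{t-1}}(U_t-g).
\]
Then $V_t\in\cL_t$ for all $t\in I$, and
\begin{equation}\label{eq:back}
S_a(U_a)+\sum_{t\in I}w_t\big[\ell_t(V_t)+S_t(V_t)-S_t(U_t)\big]\le0 .
\end{equation}
\end{lemma}
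\begin{proof}
Let $a\le t<b$ and $\lambda=w_{t+1}/w_t=(L_t-G)/(L_{t+1}-G)\le1$. Then $V_t=(1-\lambda)g+\lambda U_{t+1}$ has Lipschitz constant at most $(1-\lambda)G+\lambda L_{t+1}=L_t$. By convexity,
\[
w_t\big[\ell_t(V_t)+S_t(V_t)\big]=w_tS_{t+1}(V_t)\le w_{t+1}S_{t+1}(U_{t+1}).
\]
For $t=b$ the left side is zero. The sum telescopes, and $w_a=1$.
\end{proof}

The second lemma shows that a global minimizer also beats $g$ locally.

\begin{lemma}[Localization]\label{lem:local}
Let $t\in(T,2T]$, fix any point $z^0$, and put $\psi(z)=\exp(-\frac12L_T\norm{z-z^0}_{d_t})$. Then
\[
\sum_{s=d_t+1}^{t-1}\psi(Z_s)\,\ell_s(f_t)\le\gamma .
\]
\end{lemma}
\begin{proof}
Let $f=(1-\psi)f_t+\psi g$, which is $\cY$-valued. Take $z,z'$ with $\psi(z)\ge\psi(z')$ and put $\Delta=\norm{z-z'}_{d_t}$. Then $\psi(z)-\psi(z')\le\frac12\psi(z)L_T\Delta$, and
\begin{align*}
f(z)-f(z')={}&(1-\psi(z))\big(f_t(z)-f_t(z')\big)+\psi(z)\big(g(z)-g(z')\big)\\
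&+\big(\psi(z)-\psi(z')\big)\big(g(z')-f_t(z')\big).
\end{align*}
The norm of this vector is at most $[(1-\psi(z))L_t+\psi(z)(G+L_T/2)]\Delta\le L_t\Delta$. So $f\in\cL_t$, and by convexity
\[
S_t(f_t)-\gamma\le S_t(f)\le\sum_{s=d_t+1}^{t-1}(1-\psi(Z_s))\,\ell_s(f_t).\qedhere
\]
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix a regular schedule with $r_t\to0$, and any training sequence $(f_t)$. Let $(X_t)$ be a stationary ergodic process. If $d_\infty<\infty$, assume that its memory is at most $d_\infty$. Then, almost surely,
\begin{equation}\label{eq:train}
\lim_{t\to\infty}\frac1t\sum_{s=d_t+1}^{t-1}u(f_t(Z_s),X_s)=\opt .
\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:online}
\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}u(f_t(Z_t),X_t)=\opt
\end{equation}
in each of the following cases:
\begin{center}
{\rm(a)} $m=1$;\qquad{\rm(b)} $u$ is curved;\qquad{\rm(c)} $d_\infty<\infty$.
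\end{center}
In particular, in cases {\rm(a)} and {\rm(b)} the strategy is universal whenever $d_t\to\infty$.
\end{thm}

One admissible schedule is $L_t=\log(t+1)$, $d_t=\lceil\sqrt{\log(t+1)}\,\rceil$, $\gamma_t=\sqrt t$. The conclusion of \cite{uziel} is \eqref{eq:train}, and the setting of that paper falls under case (c).

\begin{proof}
For $t\in(T,2T]$, inequalities \eqref{eq:lower}, \eqref{eq:erm} and \eqref{eq:N} give
\[
-\theta T-o(T)\le S_t(f_t)\le\gamma=o(T).
\]
By the ergodic theorem and \eqref{eq:g}, the average loss of $g$ converges to a number in $[\opt,\opt+\delta]$. Since $d_t=o(t)$, letting $\delta,\eta\to0$ along sequences proves \eqref{eq:train}.

For \eqref{eq:online}, by Theorem~\ref{thm:algoet} and summation over dyadic intervals, it suffices to show that
\begin{equation}\label{eq:goal}
\sum_{T<t\le2T}e_t(y_t)=o(T).
\end{equation}

\medskip\noindent\emph{Case (a).} We trap most predictions between two slowly varying functions of small excess loss. Fix one of the intervals $I$ and apply Lemma~\ref{lem:back} with the following rule. Call $t$ an \emph{update} if $f_t(Z_t)>V_t(Z_t)+3\eta$. Put $U_t=\max(V_t,f_t)$ at updates, and $U_t=V_t$ otherwise. Extend the notation by $V_s=U_a$ and $w_s=1$ for $d<s<a$.

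Let $h_s=w_s(V_s-g)$. Then $h_b=0$, and $h_{t-1}=w_t(U_t-g)\ge h_t$ for $t\in I$. So at every point, $h_s$ is nonincreasing in $s$ and lies in $[0,1]$. This has two consequences.

First, updates are rare. If $t$ is an update and $Z_t\in c$, then $f_t(z_c)>V_t(z_c)+\eta$, so
\[
h_{t-1}(z_c)-h_t(z_c)=w_t\big(f_t(z_c)-V_t(z_c)\big)\ge\frac{\eta}{2C}.
\]
Hence there are at most $2CN/\eta$ updates.

Second, the sequence $V_s(z_c)=g(z_c)+h_s(z_c)/w_s$ has total variation at most $4C$. This is because $h_s(z_c)\in[0,1]$ and $1/w_s\in[1,2C]$ are both monotone in $s$.

Since the predictions are scalar,
\[
S_t(\max(V_t,f_t))+S_t(\min(V_t,f_t))=S_t(V_t)+S_t(f_t).
\]
Also $\min(V_t,f_t)\in\cL_t$, so $S_t(f_t)\le S_t(\min(V_t,f_t))+\gamma$. Therefore $S_t(U_t)\le S_t(V_t)+\gamma$ at every update. Now \eqref{eq:back} and \eqref{eq:N} yield
\[
\sum_{s=d+1}^bw_s\ell_s(V_s)\le\frac{2CN\gamma}{\eta}=o(T).
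\]
Lemma~\ref{lem:transfer}, with $K=4C$, gives
\begin{equation}\label{eq:env}
\sum_{t\in I}e_t(V_t(Z_t))\le2C\theta T+o(T).
\end{equation}

The mirror image of this construction, with minima in place of maxima, produces functions $W_t\le g$ that also satisfy \eqref{eq:env}. Outside the at most $4CN/\eta=o(T)$ updates of the two constructions,
\[
W_t(Z_t)-3\eta\le y_t\le V_t(Z_t)+3\eta .
\]
In these rounds $e_t(y_t)\le e_t(W_t(Z_t))+e_t(V_t(Z_t))+3\eta$, because $e_t$ is convex, nonnegative and $1$-Lipschitz. Summing over the intervals $I$,
\[
\sum_{T<t\le2T}e_t(y_t)\le\big(4C(C+1)\theta+3\eta\big)T+o(T).
\]
Letting $\delta,\eta\to0$ proves \eqref{eq:goal}.

\medskip\noindent\emph{Case (b).} By compactness there is $\kappa>0$ such that
\begin{equation}\label{eq:gap}
|u(y,x)-u(y',x)|\ge\eta\ \Longrightarrow\ u\Big(\frac{y+y'}2,x\Big)\le\frac{u(y,x)+u(y',x)}2-\kappa .
\end{equation}
Partition $\cX$ into finitely many sets, say $H$, such that $\sup_y|u(y,x)-u(y,x')|\le\eta$ whenever $x$ and $x'$ lie in the same set. Call rounds $s$ and $t$ \emph{alike} if $Z_s,Z_t$ lie in the same cell and $X_s,X_t$ lie in the same set. Put $k=\lceil(1+\gamma)/\kappa\rceil$. Call $t\in I$ \emph{crowded} if it is alike with at least $k$ rounds $s$ satisfying $d<s<t$. At most $kHN=o(T)$ rounds of $I$ are not crowded.

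Apply Lemma~\ref{lem:back} with a different rule. Now $t$ is an update if it is crowded and $\ell_t(f_t)>\ell_t(V_t)+6\eta$. Put $U_t=f_t$ at updates, and $U_t=V_t$ otherwise.

At an update, every round $s$ alike with $t$ satisfies
\[
u(f_t(Z_s),X_s)-u(V_t(Z_s),X_s)\ge6\eta-4\eta\ge\eta .
\]
We use \eqref{eq:gap} on $k$ such training rounds and convexity on the others. Since $(f_t+V_t)/2\in\cL_t$,
\[
S_t(f_t)-\gamma\le S_t\Big(\frac{f_t+V_t}2\Big)\le\frac{S_t(f_t)+S_t(V_t)}2-k\kappa .
\]
Thus $S_t(V_t)-S_t(f_t)\ge2(k\kappa-\gamma)\ge2$ at updates. In every round $\ell_t(f_t)-\ell_t(V_t)\le2$. Hence, whether or not $t$ is an update,
\[
\ell_t(V_t)+S_t(V_t)-S_t(U_t)\ge\ell_t(f_t)-6\eta-2\cdot\one\{t\text{ is not crowded}\}.
\]
Combining this with \eqref{eq:back} and \eqref{eq:lower} gives
\begin{equation}\label{eq:curved}
\sum_{t\in I}w_t\ell_t(f_t)\le(\theta+6\eta)T+o(T).
\end{equation}
The interval and the weights are deterministic, and $y_t$ is a function of the past. So $\sum_{t\in I}w_t[\xi_t(y_t)-\xi_t(g(Z_t))]=o(T)$, by Azuma's inequality and the Borel--Cantelli lemma. From \eqref{eq:decomp}, \eqref{eq:g} and \eqref{eq:curved} we obtain
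\[
\sum_{t\in I}e_t(y_t)\le2C(\theta+6\eta+2\delta)T+o(T).
\]
Summing over the intervals $I$ and letting $\delta,\eta\to0$ proves \eqref{eq:goal}.

\medskip\noindent\emph{Case (c).} For large $T$ we have $d_t=d=d_\infty$ on $(T,2T]$. Fix $\epsilon\in(0,1)$, and let $\cQ$ be a second partition of $[0,1]^{nd}$, into cubes of side $1/\lceil L_{2T}/\epsilon\rceil$. As in \eqref{eq:N}, $(1+\gamma)|\cQ|=o(T)$.

For $Q\in\cQ$, let $\psi_Q$ be the function of Lemma~\ref{lem:local} with $z^0$ the center of $Q$. Then $\psi_Q\ge\frac12$ on $Q$. The centers form a grid of spacing at least $\epsilon/(2CL_T)$, so for every $z$,
\begin{equation}\label{eq:overlap}
\sum_{Q\in\cQ}\psi_Q(z)\le A:=\sum_{j\ge0}(2j+3)^{nd}e^{-j\epsilon/(4C)}<\infty .
\end{equation}

Let $\nu_c$ be the number of $s\in[1,2T]$ with $Z_s\in c$. On a cell $c$ we have $|\psi_Q-\psi_Q(z_c)|\le\eta\,\psi_Q(z_c)$. Hence, for every $f\in\cL_{2T}$ and $t\le2T$,
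\[
\Big|\sum_{d<s<t:\,Z_s\in c}\psi_Q(Z_s)\,\xi_s(f(Z_s))\Big|\le\psi_Q(z_c)(3\eta\nu_c+M_c).
\]
Apply this to $f_t$ and $g$, and use \eqref{eq:decomp} and Lemma~\ref{lem:local}. For all $t\in(T,2T]$ we get
\begin{equation}\label{eq:BQ}
\frac12\sum_{d<s<t:\,Z_s\in Q}e_s(f_t(Z_s))\le B_Q,
\end{equation}
where
\[
B_Q=\gamma+\sum_{s=1}^{2T}\psi_Q(Z_s)e_s(g(Z_s))+2\sum_c\psi_Q(z_c)(3\eta\nu_c+M_c).
\]
The bound $B_Q$ does not depend on $t$. By \eqref{eq:overlap}, \eqref{eq:g} and Lemma~\ref{lem:noise}, $\sum_QB_Q\le A\theta T+o(T)$.

By the Arzel\`a--Ascoli theorem, the $1$-Lipschitz functions from $\cY$ to $[0,1]$ split into finitely many classes, say $H'$, of uniform diameter at most $\epsilon$. Call $t\in(T,2T]$ \emph{poor} if $e_t(y_t)>3\epsilon$. Suppose that $j$ poor rounds have their inputs in the same cube $Q$ and their excess loss functions in the same class. Let $t$ be the last of them. Each earlier one, $s$, satisfies
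\[
e_s(f_t(Z_s))\ge e_t(f_t(Z_t))-2\epsilon>\epsilon .
\]
So $j\le1+2B_Q/\epsilon$ by \eqref{eq:BQ}. Summing over cubes and classes,
\[
\sum_{T<t\le2T}e_t(y_t)\le3\epsilon T+\frac{2H'A}{\epsilon}\,\theta T+o(T).
\]
Neither $H'$ nor $A$ depends on $\delta$ or $\eta$. Letting first $\delta,\eta\to0$ and then $\epsilon\to0$ proves \eqref{eq:goal}.
\end{proof}

The proof of \eqref{eq:goal} uses stationarity only through \eqref{eq:g}. The average excess loss therefore also vanishes for any nonstationary process that satisfies the conclusion of Lemma~\ref{lem:g}.

A vanishing penalty extends universality to every loss of Section~\ref{sec:setting}.

\begin{cor}\label{cor:ridge}
Fix a regular schedule with $r_t\to0$ and $d_t\to\infty$. For $t\in(T,2T]$, with $T$ a power of two, let $f_t\in\cL_t$ satisfy \eqref{eq:erm} with $u$ replaced by
\[
\tilde u(y,x)=u(y,x)+\sqrt{r_{2T}}\,\norm{y}_2^2 .
\]
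Then the strategy $y_t=f_t(Z_t)$ is universal for $u$.
\end{cor}
\begin{proof}
Repeat case (b), with $\ell_t$ and $S_t$ computed from $\tilde u$. Lemma~\ref{lem:back} still applies, because $\tilde u$ is convex. Sums of at most $2T$ losses change by $o(T)$, so \eqref{eq:lower} also remains valid.

For large $T$ the loss $\tilde u$ is $2$-Lipschitz. At an update we therefore have $\norm{f_t(Z_t)-V_t(Z_t)}>3\eta$, and so $\norm{f_t(Z_s)-V_t(Z_s)}>\eta$ for every round $s$ alike with $t$. In these rounds the penalty supplies the midpoint inequality of \eqref{eq:gap} with $\kappa=c_0\eta^2\sqrt{r_{2T}}$, where $c_0>0$ depends only on the norm. With this $\kappa$, \eqref{eq:N} gives $kHN=O(T\sqrt{r_{2T}})=o(T)$. Thus \eqref{eq:curved} holds for $\tilde u$, hence for $u$, and the proof ends as before.
\end{proof}

Finally, the condition $r_t\to0$ cannot be weakened, even for i.i.d.\ data and scalar predictions. We write $x^{(1)}$ for the first coordinate of $x$.

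\begin{thm}\label{thm:converse}
Let $\cY=[0,1]$, and fix a regular schedule with $\limsup_t r_t>0$.
\begin{enumerate}
\item[\rm(i)] For the curved loss $u(y,x)=y^2/2$ and i.i.d.\ uniform observations, some training sequence of ReLU networks is not consistent.
\item[\rm(ii)] Suppose $d_t\equiv d$ and $\gamma_t\equiv0$, and let $u(y,x)=y(x^{(1)}-\frac14)$. There is an i.i.d.\ process for which no training sequence is consistent.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:algoet} and bounded convergence, it suffices to find infinitely many integers $T$ such that $\E e_t(y_t)$ exceeds a fixed positive constant for all $t\in(T,2T]$.

In both parts, all coordinates of all observations are independent with a common law $\mu$. Suppose $\mu[x-h,x+h]\le\beta$ for every $x$ in the support of $\mu$. For a forest with $k$ edges on the time indices, integrating out one leaf at a time gives
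\begin{equation}\label{eq:forest}
\PP\big(\norm{X_i-X_j}_\infty\le h\text{ for every edge }\{i,j\}\big)\le\beta^{nk}.
\end{equation}
For $s<t$, the edges $\{s-j,t-j\}$ with $1\le j\le d$ form a forest, since they all have the same length. The union of the two such edge sets for distinct $s,s'<t-d$ is also a forest. Indeed, a cycle would alternate between the two sets, and so would shift the index by the same nonzero amount every two steps.

\medskip\noindent\emph{Part (i).} Choose $c_1\in(0,1]$ such that $r_T\ge c_1$ for infinitely many $T$, and put $\epsilon=c_1/16$. Let $K_t$ be the number of $s$ with $d_t<s<t$ and $\norm{Z_s-Z_t}_{d_t}\le\epsilon/L_t$. Set
\[
f_t(z)=\max\big(0,\ \epsilon-L_t\norm{z-Z_t}_{d_t}\big)\quad\text{if }K_t\le\gamma_t,
\]
and $f_t=0$ otherwise. This is a training sequence of ReLU networks.

Let $r_T\ge c_1$ and $t\in(T,2T]$. By \eqref{eq:forest}, applied to the last $d_T$ observations,
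\[
\E K_t\le2T\left(\frac{2\epsilon}{L_T}\right)^{nd_T}\le2(1+\gamma_T)\left(\frac{2\epsilon}{c_1}\right)^{nd_T}\le\frac{1+\gamma_T}4 .
\]
If $K_t>\gamma_t$, then $K_t\ge\max(1,\gamma_T)\ge(1+\gamma_T)/2$. By Markov's inequality this has probability at most $\frac12$. Otherwise $y_t=\epsilon$. Hence $\E e_t(y_t)\ge\epsilon^2/4$.

\medskip\noindent\emph{Part (ii).} Put $p=nd$. We first construct a law $\mu$ with mean at least $\frac25$ and $\mu[0,\frac14)\ge\frac14$, and constants $c_2,\kappa>0$ with $64(36\kappa)^p\le1$, having the following property. For infinitely many $T$ there are $h>0$ and $\alpha\in[\frac12\kappa T^{-1/p},\kappa T^{-1/p}]$ such that, for all $x$ in the support of $\mu$,
\begin{equation}\label{eq:mu}
\begin{gathered}
L_Th\ge c_2,\qquad L_{2T}h\le\tfrac12,\\
\mu[x-h,x+h]\ge\alpha,\qquad\mu[x-3h,x+3h]\le6\alpha .
\end{gathered}
\end{equation}

If $r_T=L_TT^{-1/p}$ has a finite positive limit point, take Lebesgue measure and $h=\alpha=\kappa T^{-1/p}$, with $\kappa$ small enough.

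Otherwise $r_T\to\infty$ along a subsequence, and we build a Cantor measure. Start with the intervals $[0,\frac15]$ and $[\frac45,1]$. Suppose the current stage has $q'$ intervals of length $h'$. Choose a later $T$ in the subsequence and put $h=1/(2L_{2T})$. If $T$ is large enough, there is a multiple $q$ of $q'$ in $[T^{1/p}/\kappa,\,2T^{1/p}/\kappa]$, and $5qh\le h'$. Inside each current interval place $q/q'$ closed intervals of length $h$, separated by gaps of length $4h$. Give each new interval mass $\alpha=1/q$. The limiting measure satisfies \eqref{eq:mu} with $c_2=1/(2C)$.

Now fix a large $T$ satisfying \eqref{eq:mu}, and let $t\in(T,2T]$. Define
\[
D_s=\{\norm{Z_s-Z_t}_d\le3h\},\qquad E_s=\{\norm{Z_s-Z_t}_d\le h,\ X_s^{(1)}<\tfrac14\}.
\]
Let $E$ be the event that $E_s$ occurs for some $s$ with $d<s<t-d$, while $D_{s'}$ fails for every other $s'$ with $d<s'<t$.

For $s<t-d$, the two windows and $X_s$ are independent, so $\PP(E_s)\ge\alpha^p/4$. By \eqref{eq:forest}, $\PP(D_{s'})\le(6\alpha)^p$ for all $s'<t$, and $\PP(D_s\cap D_{s'})\le(6\alpha)^{2p}$ for distinct $s,s'<t-d$. Therefore
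\[
\PP(E)\ge\frac T2\cdot\frac{\alpha^p}4-(2T)^2(6\alpha)^{2p}-d(6\alpha)^p\ge\frac{(\kappa/2)^p}{16}-o(1).
\]

On $E$, every training input other than $Z_s$ is at distance more than $2h$ from $Z_s$. The function
\[
z\mapsto\max\big(f_t(z),\ L_t(2h-\norm{z-Z_s}_d)\big)
\]
belongs to $\cL_t$ and agrees with $f_t$ at all those other inputs. Since $u(\cdot,X_s)$ is strictly decreasing, exact minimization forces $f_t(Z_s)\ge2L_th$. It follows that $y_t\ge L_th\ge c_2$ on $E$. Finally, $e_t(y)\ge y/10$ because the mean of $\mu$ is at least $\frac25$. So $\E e_t(y_t)\ge c_2\PP(E)/10$, for every training sequence.
\end{proof}

\section{Conclusions}

Retraining a single Lipschitz regularized network attains the optimal online loss for stationary ergodic processes, which answers the question raised in \cite{uziel}. It requires neither mixing nor aggregation, and it tolerates optimization error. Among regular schedules, the condition $r_t\to0$ is necessary and sufficient for the guarantee.

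Two questions remain. We do not know whether the penalty in Corollary~\ref{cor:ridge} can be dropped when the predictions are vectors, the loss is not curved and the window is unbounded. Also, like \cite{uziel}, we assume that training reaches a prescribed accuracy. It would be useful to know which gradient methods meet the tolerance in \eqref{eq:erm}.

\end{document}
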